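# Exact Order of the Residual Error of Boundary-Layer Consensus Protocols with Bounded Matching Uncertainties on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case accuracy of the static robust consensus protocols of Li, Duan and Lewis. The agents are stabilizable linear systems with $p$ independent inputs, and their matching uncertainties have constant positive bounds. The known residual set has radius of order $\kappa^{1/2}$, where $\kappa$ is the size of the boundary layer. For $N\ge2$ agents on any fixed connected undirected graph, with robust gains equal to the uncertainty bounds, the worst-case ultimate error as $\kappa\to0$ is shown to be of exact order $\kappa$ if $p=1$, and of exact order
$$\kappa^{\,2^{N-2}/(2^{N-1}-1)}$$
if $p\ge2$. The exponent $1/2$ can thus be improved on each such network, but no larger exponent holds on all of them. If there is a leader whose unknown input has a positive bound, and the gains again have no margin, the exponent is $2/3$ whenever $p\ge2$ and the undirected follower graph has an edge. The effect of a small gain margin is also determined. The constants depend on the plant, the design, the graph and the uncertainty bounds.

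## 1 Introduction

Uncertainties that enter a system through its input channels are commonly rejected by a unit-vector feedback term. To prevent chattering, this term is smoothed inside a thin boundary layer, and exact convergence is then lost. A designer therefore needs to know how the remaining error depends on the size $\kappa$ of the layer.

For a single plant there are two classical estimates. The Lyapunov argument of Corless and Leitmann [2] gives an error of order $\kappa^{1/2}$. The sliding-mode argument, which needs a gain strictly larger than the uncertainty, gives order $\kappa$ [3], [4, Ch. 14]. Li, Duan and Lewis [1] carried the first approach over to networks of general linear agents with heterogeneous matching uncertainties. Their static protocols need no excess gain, and have residual sets of radius $O(\kappa^{1/2})$ both with and without a leader. Later work includes boundary-layer containment control [5], finite-time consensus with unsmoothed signum functions [6], and adaptive protocols that reach a prescribed accuracy [7]. We are not aware of an earlier result giving the true order of the error of the static protocols in [1].

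This paper finds that order when the uncertainty bounds are positive constants and the input matrix has full column rank $p$. Without excess gain, the worst-case ultimate error is of exact order $\kappa^{e}$, with $e$ as follows.

| Network (fixed; undirected apart from the leader) | $p=1$ | $p\ge2$ |
|---|---|---|
| $N\ge2$ connected agents, no leader | $1$ | $2^{N-2}/(2^{N-1}-1)$ |
| Leader with unknown input, some two followers adjacent | $1$ | $2/3$ |
| Leader with unknown input, no two followers adjacent | $1$ | $1$ |

The leaderless exponents $1,\frac23,\frac47,\frac8{15},\dots$ decrease to $\frac12$. They do not depend on the agent dynamics or on the shape of the graph. The reason is that an agent outside its layer can move sideways at a cost that is only quadratic in its speed. A disturbance can use this to pass energy through a chain of agents whose errors have widely separated sizes. We construct such a chain explicitly on every connected graph, and prove that no disturbance does better by more than a constant factor.

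Two ideas come from elsewhere. A maximum of squared projections with graded offsets, as in Lemma 3, is used to prove Lipschitz continuity of the polyhedral play operator; see [8], and [9] for related results. Exponents produced by repeated squaring are familiar from error bounds for linear matrix inequalities [10]. The present contributions are the choice of offsets, their averaging in Section 4, and the matching trajectories.

Section 2 collects the assumptions and two lemmas. Sections 3 and 4 treat the leaderless and leader-follower problems. Section 5 gives an example with constant disturbances, and Section 6 concludes.

## 2 Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\hat w=w/\|w\|$ for $w\neq0$. For $p\ge2$, let $e(\varphi)=(\cos\varphi,\sin\varphi,0,\dots,0)^T\in\mathbf R^p$. The graph has adjacency entries $a_{ij}$ and Laplacian $\mathcal L$. The agents are
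$$\dot x_i=Ax_i+B(u_i+f_i),\qquad i=1,\dots,N. \tag{1}$$

**Assumption 1** The pair $(A,B)$ is stabilizable, $B\in\mathbf R^{n\times p}$ has rank $p$, and $\|f_i\|\le\rho_i$ for constants $\rho_i>0$.

We regard $f_i$ as a measurable function of time. This covers uncertainties $f_i(x_i,t)$ evaluated along a solution. Fix $P>0$ and $\alpha>0$ with
$$AP+PA^T-2BB^T\le-\alpha P, \tag{2}$$
and put $G=B^TP^{-1}B>0$. Every solution of the design inequality in [1] satisfies (2) for some $\alpha$.

**Assumption 2** The smoothed unit vectors are $g_i(w)=\phi_i(\|w\|)\hat w$, with $g_i(0)=0$. Each $\phi_i$ is continuous and, for a constant $b$ independent of $\kappa$,
$$0\le\phi_i(r)\le br/\kappa\ \ (r\ge0),\qquad \phi_i(r)=1\ \ (r\ge b\kappa).$$

The standard choice is
$$g_i(w)=w/\max\{\|w\|,\kappa/\rho_i\}. \tag{3}$$

The letter $C$ denotes positive constants that depend only on $A,B,P,\alpha,b$, the coupling gain, the graph, and the bounds on the uncertainties and on the leader's input. They never depend on $\kappa$, on the margin $\delta$ introduced below, or on the auxiliary parameter $\varepsilon$. The symbols $O(\cdot)$ and $\asymp$ refer to such constants.

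For an integer $m\ge1$, put $\nu=2^{1-m}$, and let $R_m=R_m(\kappa,\delta)$ be the positive root of $R(R+\delta)^{1-\nu}=\kappa$. Within a factor of two,
$$R_m\asymp\min\{\kappa^{1/(2-\nu)},\ \kappa/\delta^{1-\nu}\}, \tag{4}$$
where the second entry is omitted if $\delta=0$. In particular, $R_1=\kappa$.

Given $r_1>0$ and $0<h\le1$, define a *ladder* of $m$ scales by
$$\theta_j=h^{2^{j-m-1}}\ (1\le j\le m+1),\qquad \Pi=r_1\theta_2,\qquad r_j=\Pi/\theta_{j+1}\ (1\le j\le m).$$
The $\theta_j$ are nonincreasing, the $r_j$ are nondecreasing, and
$$\theta_{j+1}=\theta_j^2,\quad \frac{r_{j-1}}{r_j}=\theta_j,\quad r_j\theta_j^2=\frac{r_{j-1}^2}{r_j}=r_mh=\Pi,\quad r_m=r_1h^{\nu-1}. \tag{5}$$

**Lemma 1** [11, Ch. 6] A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. If the matrix is irreducible, its inverse is entrywise positive.

**Lemma 2** For every bounded $C^1$ function $Y:[0,\infty)\to\mathbf R^p$, there is a solution of $\dot\zeta=A\zeta+Bw$ with
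$$B^TP^{-1}\zeta=Y,\qquad \|\zeta\|+\|w-G^{-1}\dot Y\|\le C\sup_t\|Y\|.$$

**Proof** Put $\zeta=BG^{-1}Y+z$, where $z(0)=0$ and $\dot z=(I-BG^{-1}B^TP^{-1})A\zeta$. Then $B^TP^{-1}z=0$, and the equation holds with $w=G^{-1}(\dot Y-B^TP^{-1}A\zeta)$. By (2),
$$\tfrac{d}{dt}z^TP^{-1}z=2z^TP^{-1}A\zeta\le-\alpha z^TP^{-1}z+C\|z\|\|Y\|.$$
Hence $\|z\|\le C\sup_t\|Y\|$. ∎

## 3 Residual Error of Leaderless Consensus

Let the graph be undirected and connected, with $N\ge2$, and let $\lambda_2$ be the least nonzero eigenvalue of $\mathcal L$. Consider the protocol
$$u_i=-cs_i-(\rho_i+\delta)g_i(s_i),\qquad s_i=B^TP^{-1}\sum_ja_{ij}(x_i-x_j), \tag{6}$$
with $c\ge1/\lambda_2$ and a gain margin $\delta\in[0,1]$. The design of [1, Theorem 1] has $\delta=0$.

The consensus error has components $\xi_i=x_i-\frac1N\sum_jx_j$. Let $\mathcal E(\kappa,\delta)$ be the supremum of $\limsup_{t\to\infty}\|\xi(t)\|$ over all admissible uncertainties and all solutions.

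**Theorem 1** Suppose that Assumptions 1 and 2 hold and that the graph is undirected and connected. Let $m=1$ if $p=1$, and $m=N-1$ if $p\ge2$. There is $\kappa_0>0$ such that the following hold under (6) for $0<\kappa\le\kappa_0$ and $0\le\delta\le\kappa_0$.

i) Every solution satisfies $\|\xi(t)\|^2\le Ce^{-\alpha t/2}\|\xi(0)\|^2+CR_m^2$.

ii) For some continuous admissible $f_i(t)$, there is a solution with $\|\xi(t)\|\ge R_m/C$ for all $t\ge0$.

Thus $\mathcal E(\kappa,\delta)\asymp R_m$. In particular, $\mathcal E(\kappa,0)\asymp\kappa^{2^{N-2}/(2^{N-1}-1)}$ when $p\ge2$.

Both parts use the net input $v_i=f_i-(\rho_i+\delta)g_i(s_i)$. Expanding a square shows that
$$\|v_i+(\rho_i+\delta)\hat s_i\|\le\rho_i\iff-\hat s_i^Tv_i\ge\frac{\|v_i\|^2+\delta(2\rho_i+\delta)}{2(\rho_i+\delta)}. \tag{7}$$
When $\|s_i\|>b\kappa$, the left-hand condition says exactly that $f_i$ is admissible. The fraction on the right is $\asymp\|v_i\|^2+\delta$.

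### 3.1 The Upper Bound

Put $\eta=(\mathcal L^{1/2}\otimes P^{-1/2})x$, so that $\|\eta\|\asymp\|\xi\|$. The closed loop becomes
$$\dot\eta=\mathcal A\eta+\mathcal Bv,\qquad s=\mathcal B^T\eta,\qquad 2\eta^T\mathcal A\eta\le-\alpha\|\eta\|^2, \tag{8}$$
where $\mathcal B=\mathcal L^{1/2}\otimes P^{-1/2}B$ and $\mathcal A=I_N\otimes P^{-1/2}AP^{1/2}-c\mathcal B\mathcal B^T$. The inequality follows from (2) and $c\lambda_2\ge1$, because $\eta$ lies in the range of $\mathcal L\otimes I_n$.

Let $\mathcal B_i$ be the block column of $\mathcal B$ that belongs to agent $i$. For $I\subseteq\{1,\dots,N\}$, let $\mathcal B_I$ and $s_I$ collect the blocks indexed by $I$. Let $Q_I$ be the orthogonal projection onto the range of $\mathcal B_I$, with $Q_\emptyset=0$. Since $Q_I$ and $\mathcal B_I^T$ have the same kernel, there is $C_0\ge1$ such that, for all $I$ and all $\eta\in\mathbf R^{Nn}$,
$$\|\mathcal B_I^T\eta\|/C_0\le\|Q_I\eta\|\le C_0\|\mathcal B_I^T\eta\|. \tag{9}$$

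The next lemma splits the agents into two groups whose errors are separated by a gap. It also removes the inputs of the small-error group from the energy balance.

**Lemma 3** Let $\Lambda>2C_0\max\{C_0,b\}$. Let $\ell_0=0$, $\ell_1\ge\Lambda\kappa$ and $\ell_{k+1}\ge\Lambda\ell_k$, and define
$$U(\eta)=\max_I\big\{\|\eta-Q_I\eta\|^2+\ell_{|I|}^2\big\}.$$
Then $\|\eta\|^2\le U\le\|\eta\|^2+\ell_N^2$. Any maximizing set $I$, with $k=|I|$, satisfies
$$\|Q_I\eta\|\le\ell_k,\qquad\|s_I\|\le C_0\ell_k,\qquad\|s_i\|\ge\frac{\ell_{k+1}}{2C_0}>b\kappa\quad(i\notin I). \tag{10}$$
Along (8), for almost every $t$ and every maximizing $I$,
$$\dot U\le-\frac\alpha2\|\eta\|^2+C\ell_N^2+2S_I,\qquad S_I=\sum_{i\notin I}(s_i-\mathcal B_i^TQ_I\eta)^Tv_i. \tag{11}$$

**Proof** The expression being maximized is $\|\eta\|^2-\|Q_I\eta\|^2+\ell_{|I|}^2$, which gives the bounds on $U$. Comparing $I$ with $\emptyset$ and using (9) gives the first two inequalities in (10). Comparing $I$ with $I\cup\{i\}$ gives
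$$C_0^2(\|s_I\|^2+\|s_i\|^2)\ge\|Q_{I\cup\{i\}}\eta\|^2\ge\ell_{k+1}^2-\ell_k^2.$$
Hence $C_0^2\|s_i\|^2\ge\ell_{k+1}^2-(1+C_0^4)\ell_k^2\ge\ell_{k+1}^2/2$, which proves the third.

At almost every time, both $\eta$ and $U(\eta)$ are differentiable. At such a time, $\dot U$ equals the derivative of any maximizing branch, since their difference is nonnegative and vanishes there. So
$$\dot U=2(\eta-Q_I\eta)^T(\mathcal A\eta+\mathcal Bv).$$
The terms containing $v_i$ with $i\in I$ vanish. The term containing $\mathcal A$ is at most $-\alpha\|\eta\|^2+C\ell_N\|\eta\|$, and (11) follows. ∎

The margin dissipates only the component $s$ of the state. The following lemma shows that this is enough.

**Lemma 4** Let $R>0$, and let $U$ be locally Lipschitz with $\|\eta\|^2\le U\le\|\eta\|^2+C_1R^2$. Suppose that, almost everywhere along a solution of (8),
$$\dot U\le-\frac\alpha2\|\eta\|^2+C_1R(R+\delta)-\frac{\delta}{C_1}\|s\|. \tag{12}$$
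Then $\|\eta(t)\|^2\le e^{-\alpha t/2}\|\eta(0)\|^2+CR^2$, where $C$ also depends on $C_1$.

**Proof** Let $Q=Q_{\{1,\dots,N\}}$ and $M=C_1+C_0^2C_1^4$, and put
$$V=\max\{U,\ \|\eta-Q\eta\|^2+MR^2\}.$$
If the first branch is maximal, then $\|Q\eta\|^2\ge(M-C_1)R^2$. By (9), $\|s\|\ge C_1^2R$, so the terms in (12) that contain $\delta$ have a nonpositive sum.

If the second branch is maximal, then $\|Q\eta\|^2\le MR^2$, and this branch has derivative $2(\eta-Q\eta)^T\mathcal A\eta$.

In both cases $\dot V\le-\frac\alpha2\|\eta\|^2+CR^2$. Since $\|\eta\|^2\le V\le\|\eta\|^2+MR^2$, integration gives the claim. ∎

**Proof of Theorem 1 i)** By (9) and (10),
$$S_I\le\sum_{i\notin I}\big(s_i^Tv_i+C_0\ell_k\|v_i\|\big).$$
We distinguish two cases.

*Case $p=1$.* Take $\ell_k=\Lambda^k\kappa$ for $k\ge1$. For $i\notin I$, (7) gives $s_iv_i=-|s_i||v_i|$, and (10) gives $|s_i|\ge C_0\ell_k$. Thus $S_I\le0$. Then (11) yields $\dot U\le-\frac\alpha2U+C\kappa^2$, as required.

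*Case $p\ge2$.* Write $R=R_{N-1}$, and take $\kappa_0$ so small that $R+\delta\le1$. Use the ladder with $r_1=\kappa$ and $h=R+\delta$. It has $r_{N-1}=R$ and $\Pi=R(R+\delta)$. Set
$$\ell_k=\Lambda^kr_k\quad(1\le k\le N-1),\qquad\ell_N=\Lambda^NR.$$
Since $\sum_i\mathcal B_i=0$, a set of size $N-1$ has the same projection as the full set, so it is never maximizing. If $k=N$, the sum $S_I$ is empty. If $k\le N-2$, then (7), (10) and (5) give, for $i\notin I$,
$$s_i^Tv_i+C_0\ell_k\|v_i\|\le-\frac{\delta\|s_i\|}{C}+\frac{C\ell_k^2}{\|s_i\|}\le-\frac{\delta\|s_i\|}{C}+C\Pi.$$
Here we maximized a concave quadratic in $\|v_i\|$ and used $\ell_k^2/\ell_{k+1}\le C\Pi$.

As $\|s_I\|\le CR$, we obtain $S_I\le C\Pi-\delta\|s\|/C$ in every case. So (11) implies (12), and Lemma 4 applies. ∎

### 3.2 The Lower Bound

Number the agents so that each set $\{1,\dots,j\}$ induces a connected subgraph, for example by breadth-first search. Let $H>0$ be $\mathcal L$ with its last row and column deleted. The next lemma constructs the chain of agents.

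**Lemma 5** Let $p\ge2$ and $m=N-1\ge2$. There is $h_0>0$, depending only on $H$, with the following property. For every ladder with $h\le h_0$, there are smooth curves $y_1,\dots,y_m$ in $\mathbf R^p$ such that, with $z_j=\sum_lH_{jl}y_l$ and for all $t\ge0$,
$$\|y_j\|\le Cr_m,\qquad\|\dot y_j\|\le C\theta_j,\qquad\|z_j\|\asymp r_j\qquad(1\le j\le m), \tag{13}$$
$$z_j^T\dot y_j\le-\Pi/2\qquad(2\le j\le m). \tag{14}$$

**Proof** *Step 1: triangular coordinates.* Write $H=T^TT$, where $T$ is upper triangular with positive diagonal. Put $\beta_j=-T_{j,j+1}/T_{j+1,j+1}$ for $j<m$. With $J=\{1,\dots,j\}$, we have
$$H_{JJ}^{-1}H_{J,j+1}=T_{JJ}^{-1}T_{J,j+1}.$$
By our numbering, $H_{JJ}$ is irreducible, and $H_{J,j+1}$ is nonpositive and nonzero. By Lemma 1, the left side is entrywise negative. The last entry of the right side is $T_{j,j+1}/T_{jj}$. Therefore $\beta_j>0$.

We shall choose curves $q_j$ and put $y_j=\sum_{l\ge j}(T^{-1})_{jl}q_l$. Then $z_j=\sum_{i\le j}T_{ij}q_i$. Since $(T^{-1})_{j,j+1}=\beta_j/T_{jj}$, we get, for $j\ge2$,
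$$z_j^T\dot y_j=q_j^T\dot q_j+\beta_jq_j^T\dot q_{j+1}-\beta_{j-1}q_{j-1}^T\dot q_j+O\Big(\sum_{l\ge i+2}\|q_i\|\|\dot q_l\|\Big). \tag{15}$$
The second term is absent if $j=m$.

*Step 2: the curves.* Let $\omega_j=\theta_j/r_j$. By (5), $\omega_j/\omega_{j-1}=\theta_{j-1}^3\le\theta_1$, and $\theta_1\to0$ as $h\to0$. For $2\le j\le m$, define
$$\psi_j=(\omega_{j-1}-\omega_j)t,\qquad k_j=\frac{2(m+1-j)}{\beta_{j-1}},\qquad F_j=\beta_{j-1}\sin\psi_j-(m+1-j)\cos2\psi_j,$$
and let $F_{m+1}=0$. These definitions give
$$\beta_{j-1}\sin\psi_j\,(1+k_j\sin\psi_j)=m+1-j+F_j. \tag{16}$$
Take $q_1=r_1e(\omega_1t)$. For $j\ge2$, take $q_j=a_je(\varphi_j)$, where $a_j>0$ and
$$\varphi_j=\omega_j\int_0^t(1+k_j\sin\psi_j)\,dt',\qquad a_j^2=r_j^2+2\Pi\int_0^t(F_j-F_{j+1})\,dt'.$$

*Step 3: estimates.* Integrating the sinusoids gives, uniformly in $t$,
$$\varphi_j-\omega_jt=O(\omega_j/\omega_{j-1})=O(\theta_1),\qquad a_j^2-r_j^2=O(\Pi/\omega_j)=O(r_j^2\theta_j).$$
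So $a_j$ is well defined for small $h$, and $\dot a_j=O(\Pi/r_j)=O(\theta_j^2)$. Consequently,
$$q_j=r_j\big[e(\omega_jt)+O(\theta_1)\big],\qquad\dot q_j=\theta_j\big[(1+k_j\sin\psi_j)e'(\omega_jt)+O(\theta_1)\big]\qquad(j\ge2).$$
Also $\|\dot q_1\|=\theta_1$, and $r_i\le\theta_1r_j$ for $i<j$. These estimates imply (13).

Since $e(a)^Te'(a')=\sin(a-a')$ and $r_{j-1}\theta_j=\Pi$, identity (16) gives
$$\beta_{j-1}q_{j-1}^T\dot q_j=\Pi\,[\,m+1-j+F_j+O(\theta_1)\,].$$
By construction, $q_j^T\dot q_j=\Pi(F_j-F_{j+1})$. For $l\ge i+2$, we have $r_i\theta_l\le r_i\theta_{i+1}^2\le\Pi\theta_1$. When these are substituted in (15), the oscillating terms cancel and
$$z_j^T\dot y_j=\Pi[-1+O(\theta_1)].$$
This proves (14) for small $h$. ∎

**Proof of Theorem 1 ii)** We prescribe a trajectory and then recover the uncertainties that produce it.

Given bounded smooth curves $Y_1,\dots,Y_{N-1}$, take $\zeta_j,w_j$ from Lemma 2. Given a continuous function $w_*$, solve $\dot x_N=Ax_N+Bw_*$ and put $x_j=x_N+\zeta_j$. Then
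$$s_j=\sum_lH_{jl}Y_l\quad(j<N),\qquad s_N=-\sum_{j<N}s_j.$$
This trajectory solves the closed loop for the continuous uncertainties $f_i=v_i+(\rho_i+\delta)g_i(s_i)$, where
$$v_j=w_j+w_*+cs_j\quad(j<N),\qquad v_N=w_*+cs_N. \tag{17}$$
It remains to choose $Y_j$ and $w_*$ so that $\|f_i\|\le\rho_i$. Below, a small $\varepsilon\in(0,1)$ is fixed first, and $\kappa_0\le1$ is chosen afterwards.

*Case $m=1$.* Take $w_*=0$ and constant $Y_j$ of norm $\varepsilon\kappa$. Then $\|s_i\|+\|v_i\|\le C\varepsilon\kappa$. Assumption 2 gives $\|f_i\|\le C\varepsilon\le\rho_i$, while $\|\xi\|\ge\varepsilon\kappa/C$.

*Case $m\ge2$.* Write $R=R_m$, and use the ladder with
$$r_1=\varepsilon\kappa,\qquad h=(R+\delta)/\varepsilon^2.$$
It has $r_m=\varepsilon^{3-2\nu}R\in[\varepsilon^3R,R]$, and $h\to0$ as $\kappa_0\to0$. With the curves of Lemma 5, put $Y_j(t)=G^{1/2}y_j(\varepsilon t)$.

For small $h$, we have $\|s_j\|\asymp r_j$ for $j\le m$, and $\|s_N\|\asymp r_m$. Since $r_2=\varepsilon\kappa/\theta_2$, all agents except the first satisfy $\|s_i\|>b\kappa$ once $\kappa_0$ is small.

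Choose $w_*=-cs_N-\delta g_N(s_N)$. Then $f_N=\rho_Ng_N(s_N)$, which is admissible. Moreover $\|w_*\|\le C(R+\delta)=C\varepsilon^2h$. By (17), Lemma 2 and (13),
$$v_j=G^{-1}\dot Y_j+O(\varepsilon^2h),\qquad\|v_j\|\le C\varepsilon\theta_j\qquad(j\le m).$$

For agent 1, Assumption 2 gives $\|f_1\|\le\|v_1\|+Cr_1/\kappa\le C\varepsilon\le\rho_1$.

For $2\le j\le m$, (14) and $r_jh\le\Pi$ give
$$-s_j^Tv_j\ge\frac{\varepsilon\Pi}{2}-C\varepsilon^2\Pi,$$
whereas
$$\|s_j\|(\|v_j\|^2+\delta)\le Cr_j(\varepsilon^2\theta_j^2+\varepsilon^2h)\le C\varepsilon^2\Pi.$$
For small $\varepsilon$, condition (7) therefore holds, and $f_j$ is admissible.

Finally, $\|\xi\|\ge\|s_m\|/C\ge\varepsilon^3R/C$ at all times. ∎

For the standard law (3), the lower bound needs neither a special initial state nor a disturbance that depends on $\kappa$.

**Corollary 1** In Theorem 1, let $\delta=0$ and let $g_i$ be given by (3). There is a single piecewise continuous admissible disturbance for which
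$$\limsup_{t\to\infty}\|\xi(t)\|\asymp\kappa^{1/(2-\nu)}$$
for every $\kappa\in(0,\kappa_0]$ and every initial state.

**Proof** The map (3) is the projection of $\rho_iw/\kappa$ onto the unit ball, so it is monotone. Replacing $\kappa$ by $\kappa'$ changes it by at most $|\kappa-\kappa'|/\kappa$. Let $\eta$ and $\eta'$ be solutions for $\kappa$ and $\kappa'$ under the same disturbance. By (8), their difference $\Delta$ satisfies
$$\tfrac{d}{dt}\|\Delta\|^2\le-\alpha\|\Delta\|^2+C\|\Delta\|\,|\kappa-\kappa'|/\kappa.$$
Hence $\|\Delta(\tau)\|\le e^{-\alpha\tau/2}\|\Delta(0)\|+C|\kappa-\kappa'|/\kappa$.

For each rational $\kappa'\in(0,\kappa_0]$ and each positive integer $\tau$, take the first $\tau$ time units of the disturbance in Theorem 1 ii). Concatenate these blocks so that each occurs infinitely often.

Any resulting $\eta$ is bounded, by part i). Apply the estimate for $\Delta$ at the ends of the blocks belonging to $(\kappa',\tau)$. Letting $\tau\to\infty$ and then $\kappa'\to\kappa$ gives the lower bound. Part i) gives the upper bound. ∎

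**Remark 1** Reshaping the layer cannot improve the exponent. Part ii) remains true if the condition $\phi_i(r)=1$ for $r\ge b\kappa$ is weakened to $\phi_i(r)\le1$. For $2\le j\le m$, the constructed $f_j$ is then a convex combination of $v_j$ and $v_j+(\rho_j+\delta)\hat s_j$, and both have norm at most $\rho_j$. The checks for agents 1 and $N$ are unchanged. This covers, for example, $w/(\|w\|+\kappa)$ and $\tanh(\|w\|/\kappa)\hat w$.

**Remark 2** The formula printed in [1] has $w/\kappa$ inside the layer, where (3) has $\rho_iw/\kappa$. It has a jump unless $\rho_i=1$. Theorem 1 also holds for that formula with Filippov solutions. The proof of i) ignores the values inside the layer, and the trajectories in ii) avoid the jump.

**Remark 3** By (4), a fixed small margin $\delta>0$ restores the order $\kappa$. For $p\ge2$, however, the coefficient of $\kappa$ grows like $\delta^{-(1-2^{2-N})}$ as $\delta\to0$. The same dependence on $N$ is thus present in designs with excess gain.

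**Remark 4** Theorem 1 concerns a fixed network as $\kappa\to0$. The construction needs $h^{2^{-m}}$ to be small, so its range of $\kappa$ shrinks very quickly with $N$. Its disturbances also oscillate faster as $\kappa$ and $\delta$ decrease. The estimate of [1] has explicit constants and allows state-dependent bounds, and is not superseded in those respects.

## 4 Residual Error of Leader-Follower Consensus with a Leader of Unknown Input

Add a leader $\dot x_0=Ax_0+Bu_0$, whose input is measurable and unknown to the followers.

**Assumption 3** The leader's input satisfies $\|u_0\|\le\gamma$, where $\gamma>0$. The leader has no neighbors and has a directed path to every follower. The graph among the followers is undirected.

The follower block $\mathcal L_1$ of the Laplacian is then positive definite. The design of [1, Section 4.1] is
$$u_i=-cs_i-(\rho_i+\gamma+\delta)g_i(s_i),\qquad s_i=B^TP^{-1}\sum_{j=0}^Na_{ij}(x_i-x_j), \tag{18}$$
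with $c\ge1/\lambda_{\min}(\mathcal L_1)$ and $\delta\ge0$. The gain called $c_2$ there is $\gamma+\delta$.

Put $\zeta_i=x_i-x_0$. Let $\mathcal E_L(\kappa,\delta)$ be the supremum of $\limsup_{t\to\infty}\|\zeta(t)\|$ over all admissible $f_i$ and $u_0$ and all solutions.

**Theorem 2** Suppose that Assumptions 1–3 hold. There is $\kappa_0>0$ such that the following hold under (18) for $0<\kappa\le\kappa_0$ and $0\le\delta\le\kappa_0$.

i) If $p=1$, or if no two followers are adjacent, then $\mathcal E_L\asymp\kappa$.

ii) Otherwise, $\mathcal E_L\asymp R_2\asymp\min\{\kappa^{2/3},\kappa/\sqrt\delta\}$.

**Proof** Equation (8) and Lemmas 3 and 4 hold with $\mathcal L_1$ and $\zeta$ in place of $\mathcal L$ and $x$, and with
$$v_i=f_i-u_0-(\rho_i+\gamma+\delta)g_i(s_i).$$
For an agent with $\|s_i\|>b\kappa$, put
$$D_i=-\hat s_i^Tv_i=(\rho_i-\hat s_i^Tf_i)+(\gamma+\hat s_i^Tu_0)+\delta.$$
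All three terms are nonnegative. Hence $\|f_i-\rho_i\hat s_i\|^2\le2\rho_iD_i$ and $\|u_0+\gamma\hat s_i\|^2\le2\gamma D_i$. For any two such agents, it follows that
$$\delta\le D_i\le C,\qquad\|v_i\|\le C\sqrt{D_i},\qquad\|\hat s_i-\hat s_j\|\le C\big(\sqrt{D_i}+\sqrt{D_j}\big). \tag{19}$$
The last inequality holds because all followers face the same $u_0$. It has no counterpart in Section 3.

*Step 1: proof of i).* For $p=1$, the upper bound is proved as in Theorem 1, since $D_i\ge0$. If no two followers are adjacent, each follower forms a separate system with $N=1$. Lemma 3 with $\ell_1=\Lambda\kappa$ then has $S_I\le0$ for both choices of $I$, which gives the upper bound.

For the lower bound, take $u_0=0$ and apply Lemma 2 to constant $Y_i$ of norm $\varepsilon\kappa$. As before, the required uncertainties have norm at most $C\varepsilon$.

*Step 2: a sharper estimate of $S_I$.* Set $D_j=1$ when $\|s_j\|\le b\kappa$, and put $X_j=\|s_j\|\sqrt{D_j}$ for every $j$. If $\|s_i\|>b\kappa$, then for every $j$,
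$$|s_j^Tv_i|\le C\|s_j\|D_i+CX_j\sqrt{D_i}. \tag{20}$$
For $\|s_j\|>b\kappa$, this follows from (19) by writing $\hat s_j=\hat s_i+(\hat s_j-\hat s_i)$. Otherwise it follows from the bound on $\|v_i\|$ alone.

Since $\mathcal B^T\mathcal B=\mathcal L_1\otimes G$, we have
$$\mathcal B_i^TQ_I\eta=\big[(\mathcal L_1)_{iI}(\mathcal L_1)_{II}^{-1}\otimes I_p\big]s_I.$$
This is a combination of the $s_j$, $j\in I$, with bounded scalar coefficients.

Let $I$ be maximizing in Lemma 3. By (10), $\|s_I\|\le2C_0^2\|s_i\|/\Lambda$ for $i\notin I$. For large $\Lambda$, inequality (20) and Young's inequality therefore give
$$S_I\le-\frac12\sum_{i\notin I}\|s_i\|D_i+\frac{C_2}{\mu_I}\sum_{j\in I}X_j^2,\qquad\mu_I=\min_{i\notin I}\|s_i\|. \tag{21}$$
Here $\mu_I=\infty$ for the full set, and $C_2$ does not depend on $\Lambda$. Fix such a $\Lambda$ with $\Lambda\ge32C_0^2C_2$.

*Step 3: the upper bound in ii).* Write $R=R_2$, so that $\kappa^2/R=R(R+\delta)$. For small $\kappa_0$, we have $\kappa\le R$. Let $U_r$ be the function of Lemma 3 with $\ell_k=\Lambda^kr$ for $k\ge1$, and define
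$$\bar U=\frac1R\int_\kappa^{\kappa+R}U_r\,dr.$$
Then $\|\eta\|^2\le\bar U\le\|\eta\|^2+CR^2$.

Fix a time at which (8) holds. By (10), a maximizing set of size $k$ consists of the $k$ agents with the smallest $\|s_i\|$, and these are strictly separated from the rest. Branches of different sizes are affine functions of $r^2$, with slopes that increase with the size. Hence, apart from finitely many $r$, the maximizer $I_r$ is unique and increases with $r$. By dominated convergence, we may differentiate $\bar U$ under the integral.

Split the negative term in (21) into two equal parts. Using $D_i\ge\delta$ in one part gives
$$S_{I_r}\le-\frac\delta4(\|s\|-CR)+\sum_jX_j^2\chi_j(r),\qquad
\chi_j(r)=\begin{cases}-1/(4\|s_j\|),&j\notin I_r,\\ C_2/\mu_{I_r},&j\in I_r.\end{cases} \tag{22}$$
We claim that, for each $j$,
$$X_j^2\int_\kappa^{\kappa+R}\chi_j(r)\,dr\le C\kappa^2. \tag{23}$$

This is clear if $j\notin I_r$ for almost every $r$. Otherwise, let $r_*\ge\kappa$ be the point at which $j$ enters $I_r$, and let $k$ be the size of $I_r$ just after $r_*$. By (10), $\|s_j\|\le C_0\Lambda^kr_*$.

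Again by (10), a set $I$ of size $l<N$ can be maximizing only for $r\le2C_0\mu_I\Lambda^{-l-1}$. At most one set of each size occurs. So the positive part of $\chi_j$ has integral at most
$$\sum_{l\ge k}2C_0C_2\Lambda^{-l-1}\le4C_0C_2\Lambda^{-k-1}\le\frac1{8C_0\Lambda^k}.$$
If $r_*\ge2\kappa$, the negative part has integral $(r_*-\kappa)/(4\|s_j\|)\ge1/(8C_0\Lambda^k)$, so the left side of (23) is nonpositive. If $r_*<2\kappa$, then $X_j\le C\|s_j\|\le C\kappa$. This proves (23).

Averaging (11) over $r$, and using (22) and (23), we obtain
$$\dot{\bar U}\le-\frac\alpha2\|\eta\|^2+CR(R+\delta)+\frac{C\kappa^2}{R}-\frac\delta2\|s\|.$$
Lemma 4 now gives $\mathcal E_L\le CR$.

*Step 4: the lower bound in ii).* Number the followers so that follower $N$ is adjacent to another follower. Put $W=\mathcal L_1^{-1}$ and $h=R+\delta$, so that $\kappa=R\sqrt h$. Again, a small $\varepsilon$ is fixed before $\kappa_0$. Define
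$$r=\varepsilon^2R,\qquad\omega=\sqrt h/r,\qquad Y(t)=rG^{1/2}e(\omega t),\qquad Z=G^{-1}\dot Y.$$
Then $Y^TZ=0$ and $\|Z\|\asymp\sqrt h$. The vector $d=\hat Y\cos\varepsilon+\hat Z\sin\varepsilon$ has unit norm, and $\|\dot d\|\le C\omega$.

For $j<N$, continuity of $\phi_j$ gives a number $\sigma_j$ with $(\rho_j+\gamma+\delta)\phi_j(\sigma_j)=\gamma$. By Assumption 2, $\sigma_j\asymp\kappa$. By Lemma 1, applied to the component of follower $N$, the sum $\sigma=\sum_{j<N}W_{Nj}\sigma_j$ is also $\asymp\kappa$. Prescribe
$$s_j=\sigma_jd\quad(j<N),\qquad s_N=\frac{Y-\sigma d}{W_{NN}},\qquad u_0=-\gamma\hat s_N,$$
and put $Y_i=\sum_jW_{ij}s_j$. Note that $Y_N=Y$.

As $\kappa_0\to0$, we have $\kappa/r=\sqrt h/\varepsilon^2\to0$. Thus, for small $\kappa_0$,
$$\|s_N\|\asymp r,\quad\|s_N\|>b\kappa,\quad\|\hat s_N-d\|\le2\varepsilon,\quad\|Y_i\|\le Cr,\quad\|\dot Y_i\|\le C\sqrt h.$$
Lemma 2 provides errors $\zeta_i$ that realize these $s_i$, with $v_i=G^{-1}\dot Y_i+O(R)=O(\sqrt h)$. The required uncertainties are
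$$f_j=v_j+\gamma(d-\hat s_N)\quad(j<N),\qquad f_N=v_N+(\rho_N+\delta)\hat s_N.$$
For $j<N$, we have $\|f_j\|\le C\sqrt h+2\gamma\varepsilon\le\rho_j$. For follower $N$,
$$-s_N^Tv_N\ge\frac{\sigma\|Z\|\sin\varepsilon}{W_{NN}}-CrR\ge\frac{\varepsilon Rh}{C}-C\varepsilon^2Rh,$$
whereas $\|s_N\|(\|v_N\|^2+\delta)\le C\varepsilon^2Rh$. So (7) holds for small $\varepsilon$, and $f_N$ is admissible. Finally, $\|\zeta\|\ge\varepsilon^2R/C$ at all times. ∎

**Remark 5** In Theorem 2 the exponent does not deteriorate with $N$. The chain of Lemma 5 needs the errors of different agents to point in different directions. The leader's input can cancel the extra gain $\gamma$ in only one direction at a time, so the agents pointing elsewhere have a margin.

## 5 An Example

The exponent $2/3$ already appears with constant disturbances.

**Example 1** Take three planar integrators on a connected graph, with $A=0$, $B=P=I_2$, $\rho_i=1$, $\delta=0$ and the law (3). Let
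$$f_1=(1,0)^T,\qquad f_2=(0,1)^T,\qquad f_3=(0,-1)^T.$$
Define $r>0$ and $\vartheta\in(0,\pi/2)$ by
$$\cos\vartheta=\frac1{1+cr},\qquad\tan\vartheta+2(c+1/\kappa)\,r\sin\vartheta=1.$$
The left side of the second equation increases from $0$ to $\infty$ with $r$, so the solution is unique. As $\kappa\to0$, we have $\sin\vartheta\sim\sqrt{2cr}$, and hence
$$r\sim\frac{\kappa^{2/3}}{2c^{1/3}}.$$

Consider
$$s_1=(2r\sin\vartheta,0)^T,\qquad s_{2,3}=r(-\sin\vartheta,\pm\cos\vartheta)^T.$$
These vectors sum to zero, so they come from a configuration of the agents. For small $\kappa$, agent 1 is inside its layer and the other two are outside. Substitution in (6) shows that all three agents move with velocity $(\tan\vartheta,0)^T$. The disagreement therefore persists. By the contraction estimate in the proof of Corollary 1, every solution converges to this disagreement.

For $c=1$ and $\kappa\approx2.87\times10^{-6}$, one has $r=10^{-4}$, which is about 35 layer widths.

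## 6 Conclusion

For constant positive uncertainty bounds and a full-rank input matrix, this paper has determined the order of the worst-case error of both static protocols of [1]. Single-input agents achieve order $\kappa$. Without excess gain, multi-input agents on a connected undirected graph have exponent $2^{N-2}/(2^{N-1}-1)$. The square root in [1] is therefore the best exponent valid for all network sizes. With a leader of unknown input, the multi-input exponent is $2/3$ as soon as two followers are adjacent. Disturbances of bounded rate, state-dependent bounds and the adaptive protocols are not covered and remain topics for further study.
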